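\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cube}{\mathfrak{C}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Cl}{\operatorname{Cl}}

\title{Resolution Proofs of \textsc{Sink-or-Clash} Need Nearly Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unique sink orientation (USO) of the $n$-dimensional hypercube, every face has exactly one sink. Every outmap of the hypercube has either a sink or a \emph{clash}, a pair of vertices showing that it is not a USO. Marques gave a resolution proof of this fact of width $O(n^2)$, using one variable for each vertex and dimension.

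We show that this width is optimal up to a logarithmic factor: every resolution proof of the same formula has width $\Omega(n^2/\log n)$. The bound still holds when every clause that is true in all USOs is added as an axiom, so it cannot be avoided by accepting larger certificates of non-completability. We also show that every black-box reduction from sink-finding to local search needs decision trees that read $\Omega(n^2/\log n)$ outmap bits, even under the promise that the input is a USO. The proof constructs an adversary that moves the sink forever, by reusing dimensions on which its earlier answers still depend.
\end{abstract}

\section{Introduction}

Unique sink orientations first appeared in the work of Stickney and Watson on the P-matrix linear complementarity problem, where the sink of the orientation encodes the solution \cite{SW78}. Szab\'o and Welzl studied them as abstract objects, and showed that an outmap is a USO exactly when it has no \emph{clash}, that is, no two vertices whose outmaps coincide within the face they span \cite{SW01}. Hence, every outmap has a sink or a clash. The total search problem of finding one, \textsc{Sink-or-Clash}, lies in \texttt{UEOPL} and therefore in \texttt{PLS} \cite{FGMS20}.

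In the black-box model, membership in \texttt{PLS} corresponds to a narrow resolution proof that a solution exists \cite{BKT14,GHJ24}. Marques constructed such a proof for \textsc{Sink-or-Clash}, with width $O(n^2)$ and size $2^{O(n^2)}$ \cite[Section 4]{Mar24}. Width can be understood as memory. A player asks for bits of the outmap and may forget them, and a forgotten bit may get a different value when it is asked again. The width is essentially the number of bits that the player has to hold in order to reach a solution. The proof of Marques holds up to $n$ vertices, with up to $n$ bits each. One could hope to do much better, since a clash between nearby vertices involves only a few bits. Moreover, Marques asks whether the problem gets easier when violations with more than two vertices are accepted \cite[Section 6]{Mar24}.

In this paper, we show that neither idea can reduce the width by more than a logarithmic factor. For all large $n$, every resolution proof has width at least $n^2/(3000\log n)$, even if it may use any property of USOs as an axiom (Theorem~\ref{main}). We do not prove a corresponding bound on the size.

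The known lower bounds for USOs count queries. Schurr and Szab\'o proved that deterministic algorithms need $\Omega(n^2/\log n)$ vertex evaluations \cite{SS04}. Recently, Batziou, Fearnley, Hollender and Savani improved this to $\Omega(n^3/\log n)$ \cite{BFHS26}, and Balig\'acs, Disser and Mosis proved an $n^{\Omega(\log n)}$ bound that also holds for randomized algorithms \cite{BDM26}. Such bounds do not apply to width, as our player may ask any number of questions. We are not aware of a published superlinear lower bound on the width.

We borrow one idea from Schurr and Szab\'o, which is also central in \cite{BFHS26}: by fixing $O(\log n)$ further dimensions, an adversary can hide the sink in a face that avoids all queried vertices. Such an adversary stops when it runs out of dimensions. Ours has to play forever, so it must recover them. When the player remembers at most $n/10$ bits in some part of the cube, that part can be separated from the sink by fresh dimensions, and the old ones are no longer needed for this purpose. However, an old dimension may still be what prevents two remembered answers from clashing, and so reusing it with another orientation is dangerous. Our main tool is a way of keeping the whole history of the game in which two conflicting uses of a dimension never meet.

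We start in Section~\ref{prelim} by stating the result and describing USOs as tilings. Afterwards, in Section~\ref{states}, we define the states of the adversary. Section~\ref{moving} contains the main step, which moves the sink away from a given vertex while keeping all remembered answers. Finally, in Section~\ref{bound}, we deduce the lower bound and its consequences for certificates and for local search.

\section{Preliminaries}\label{prelim}

\subsection{Unique Sink Orientations}

We write $[n]=\{1,\dots,n\}$ and $\cube=\{0,1\}^n$. The symbol $\oplus$ denotes bitwise XOR, and logarithms have base $2$. An \emph{outmap} is a function $s\colon\cube\to\{0,1\}^n$, where $s(u)_i=1$ means that the edge at $u$ in dimension $i$ is outgoing. A \emph{sink} is a vertex $u$ with $s(u)=0^n$. We use the following characterization in place of the definition of a USO.

\begin{theorem}\label{sw}\cite[Lemma 2.3]{SW01}
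An outmap $s$ is a USO if and only if for all distinct $u,v\in\cube$ there is some $i\in[n]$ with $u_i\ne v_i$ and $s(u)_i\ne s(v)_i$.
\end{theorem}

A pair of distinct vertices for which there is no such $i$ is a \emph{clash}.

\subsection{Resolution Proofs}

For $u\in\cube$ and $i\in[n]$, the variable $x_{u,i}$ stands for $s(u)_i$. The formula $\mathcal F_n$ of \textsc{Sink-or-Clash} \cite[Section 4.1]{Mar24} consists of the \emph{non-sink clauses} $\bigvee_{i\in[n]}x_{u,i}$ for $u\in\cube$, and the \emph{non-clash clauses}
\[
\bigvee_{i\colon u_i\ne v_i}\left(x_{u,i}\ne o_i\ \vee\ x_{v,i}\ne o_i\right)
\]
for distinct $u,v\in\cube$ and $o\in\{0,1\}^n$. Let $\mathcal F_n^+$ consist of the non-sink clauses and \emph{all} clauses that are satisfied by every USO. By Theorem~\ref{sw}, it contains $\mathcal F_n$.

A \emph{resolution proof} of a formula derives the empty clause from clauses of the formula, by steps of the form $(C\vee x),(C'\vee\neg x)\vdash(C\vee C')$. Its \emph{size} is the number of steps, and its \emph{width} is the maximum number of literals in a clause that it uses.

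\begin{theorem}\label{upper}\cite[Section 4.1]{Mar24}
The formula $\mathcal F_n$ has a resolution proof of width $O(n^2)$ and size $O(4^{n^2})$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{main}
For all sufficiently large $n$, every resolution proof of $\mathcal F_n^+$, and in particular of $\mathcal F_n$, has width at least $n^2/(3000\log n)$.
\end{theorem}

The \emph{size} of a partial assignment $\alpha$ is the number of variables that it assigns. A vertex $u$ is \emph{known} to $\alpha$ if $\alpha$ assigns $x_{u,i}$ for at least one $i$.

\begin{definition}[Adversary]
A \emph{$w$-adversary} is a nonempty family $\mathcal H$ of partial assignments of size at most $w$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item Every restriction of a member of $\mathcal H$ is in $\mathcal H$.
\item For every $\alpha\in\mathcal H$ of size less than $w$ and every variable, some extension of $\alpha$ in $\mathcal H$ assigns that variable and no other new one.
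\item Every $\alpha\in\mathcal H$ extends to a USO whose sink is not known to $\alpha$.
\end{enumerate}
\end{definition}

The next lemma is the easy direction of the characterization of width by Atserias and Dalmau \cite{AD08}.

\begin{lemma}\label{game}
If there is a $w$-adversary, then every resolution proof of $\mathcal F_n^+$ has width at least $w$.
\end{lemma}
\begin{proof}
Suppose that a proof has width less than $w$. Starting at the empty clause, we go backwards through the proof, keeping some $\alpha\in\mathcal H$ that falsifies the current clause and assigns only its variables. At a derived clause, we use (A2) to assign the resolved variable, move to a falsified premise, and restrict the assignment by (A1). In the end, $\alpha$ falsifies a clause of $\mathcal F_n^+$. By (A3), this is not a clause satisfied by every USO. It is not a non-sink clause either, since then a known vertex would be a sink of every extension of $\alpha$.
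\end{proof}

\subsection{Construction Techniques}

USOs correspond to $4\mathbb Z^n$-periodic cube tilings. This was remarked by Schurr \cite{Sch04} and worked out by Borzechowski, Doolittle and Weber \cite[Lemma 13]{BDW22}. We use the following form of the correspondence.

\begin{definition}[Tile]
Let $\Omega$ be the set of functions $\omega\colon[n]\times\{0,1\}\to\{0,1\}$, which we call \emph{points}. For $u,d\in\cube$, the set
\[
B(u,d)=\{\omega\in\Omega\mid\omega(i,d_i)=u_i\text{ for all }i\in[n]\}
\]
is a \emph{tile} of the vertex $u$. A subset of $\Omega$ is \emph{tileable} if it is a disjoint union of tiles.
\end{definition}

The tile $B(u,d)$ represents the outmap value $s(u)=u\oplus d$, so $d_i$ is the side towards which the edge in dimension $i$ points. Define the points $\omega^u$, for $u\in\cube$, and $\omega^*$ by
\[
\omega^u(i,\beta)=u_i\qquad\text{and}\qquad\omega^*(i,\beta)=\beta .
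\]
Notice that $\omega^u\in B(v,d)$ if and only if $v=u$, and that $\omega^*\in B(u,d)$ if and only if $d=u$.

\begin{lemma}[Tilings]\label{tilings}
A partition of $\Omega$ into tiles has exactly one tile $B(u,d(u))$ of each vertex $u$. The outmap $s(u)=u\oplus d(u)$ is a USO, and its sink is the vertex whose tile contains $\omega^*$.
\end{lemma}
\begin{proof}
The tiles of $u$ are those that contain $\omega^u$, which gives the first claim. Two tiles $B(u,d)$ and $B(v,d')$ are disjoint exactly when $u_i\ne v_i$ and $d_i=d'_i$ for some $i$, and this is the condition of Theorem~\ref{sw}. Finally, $s(u)=0^n$ means $d(u)=u$.
\end{proof}

\begin{definition}[Weight]
Let $\alpha$ be a partial assignment and $X\subseteq\Omega$. The \emph{weight} of $X$ is the number of variables $x_{u,i}$ assigned by $\alpha$ with $\omega^u\in X$. A tile $B(u,d)$ \emph{agrees} with $\alpha$ if $\alpha(x_{u,i})=u_i\oplus d_i$ whenever this variable is assigned. The set $X$ is \emph{$\alpha$-tileable} if it is a disjoint union of tiles that agree with $\alpha$.
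\end{definition}

A tileable set of weight zero is $\alpha$-tileable, since it contains no tile of a known vertex.

\begin{definition}[Wall]
A \emph{wall} $c$ has a set of \emph{dimensions} $D\subseteq[n]$ and \emph{directions} $\sigma\in\{0,1\}^D$. It is \emph{open} at $\omega$ if $\omega(i,\sigma_i)=\sigma_i$ for all $i\in D$, and \emph{closed} otherwise. This is its \emph{status} at $\omega$. The sets of points where $c$ is open and closed are $\Op(c)$ and $\Cl(c)$. Two walls are \emph{compatible} if their directions agree on their common dimensions.
\end{definition}

Every wall is open at $\omega^*$, and a wall is closed at $\omega^u$ exactly when $u_i\ne\sigma_i$ for some $i\in D$. Different walls may have the same dimensions and directions.

\begin{lemma}[Compatible Walls]\label{compatible}
If membership in $X\subseteq\Omega$ depends only on the statuses of some pairwise compatible walls, then $X$ is tileable.
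\end{lemma}
\begin{proof}
Choose $d\in\cube$ extending the directions of all these walls. The tiles $B(u,d)$ with $u\in\cube$ partition $\Omega$, and each of the walls has constant status on each of them.
\end{proof}

The next lemma applies the combing operation of \cite[Section 3.1.2]{BDW22} to a part of a tiling. It can also be seen as a flip of phases in the sense of Schurr \cite{Sch04}.

\begin{lemma}[Combing]\label{comb}
Let $X$ be $\alpha$-tileable and let $c$ be a wall with dimensions $D$. Suppose that membership in $X$ does not depend on the values $\omega(i,\beta)$ with $i\in D$, and that $\alpha$ assigns no variable $x_{u,i}$ with $\omega^u\in X$ and $i\in D$. Then, $X\cap\Cl(c)$ is $\alpha$-tileable.
\end{lemma}
\begin{proof}
Let $\sigma$ be the directions of $c$, and take a tiling of $X$ that agrees with $\alpha$. Replace each of its tiles $B(u,d)$ by $B(u,d')$, where $d'$ equals $\sigma$ on $D$ and $d$ elsewhere. The new tiles agree with $\alpha$. Let $\varphi(\omega)$ be obtained from $\omega$ by setting both values $\omega(i,0),\omega(i,1)$ to $\omega(i,\sigma_i)$, for each $i\in D$. Then, $\omega\in B(u,d')$ if and only if $\varphi(\omega)\in B(u,d)$, and $\omega\in X$ if and only if $\varphi(\omega)\in X$. Hence, the new tiles partition $X$. The status of $c$ is constant on each of them, so some of them partition $X\cap\Cl(c)$.
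\end{proof}

\section{States of the Adversary}\label{states}

The adversary partitions $\Omega$ into a set $H$ of weight zero, which contains $\omega^*$, and some \emph{cells}, each of which can be tiled in agreement with the remembered answers. This section describes the shapes of these sets. From now on, let
\[
r=\lceil3\log n\rceil,\qquad M=\left\lfloor\frac{n}{15r}\right\rfloor,\qquad w=\left\lfloor\frac{n(M-1)}{60}\right\rfloor,
\]
and assume that $n$ is large enough that $M\ge2$. Then,
\begin{equation}\label{budget}
(5M+1)r\le\frac{2n}5 .
\end{equation}

\subsection{Layouts and Walks}

\begin{definition}[Layout]
A \emph{layout at time $T$}, for an integer $T\ge0$, is a finite sequence of walls, read from left to right. A wall may appear several times, and each appearance is an \emph{entry}. Every wall $c$ has a \emph{birth time} $b(c)\in\{0,\dots,T\}$ and an \emph{end time} $e(c)\in\{b(c),\dots,T-1\}\cup\{\infty\}$. It is \emph{present} at time $t$ if $b(c)\le t\le e(c)$, and \emph{alive} if $e(c)=\infty$. A \emph{gap} is a position between two consecutive entries or at either end.
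\end{definition}

Fix a point $\omega$. A \emph{schedule} for some consecutive entries gives them integer times, non-decreasing from left to right, so that no entry that is closed at $\omega$ gets a time at which it is present. It helps to draw each closed entry as a vertical segment, with time going upwards. A schedule is then a path that moves right and up and avoids all segments.

For a gap $x$ and $0\le\tau\le T$, let $\Pi(x,\tau)$ be the set of points for which the entries to the left of $x$ have a schedule with times in $[\tau,T]$. This set can only shrink when $x$ moves to the right or $\tau$ increases.

\begin{definition}[Walks]
A \emph{walk} of a point $\omega$ goes through consecutive entries and carries a \emph{clock}. It \emph{inspects} an entry $c$ if $c$ is present at the time on the clock, and it \emph{hits} $c$ if, in addition, $c$ is closed at $\omega$. Only hits change the clock.
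\begin{itemize}
\item A \emph{forward walk} moves to the right. When it hits an alive wall, it is \emph{stuck} and stops. When it hits any other wall $c$, it sets the clock to $e(c)+1$.
\item A \emph{backward walk} moves to the left. When it hits $c$, it sets the clock to $b(c)-1$.
\end{itemize}
The \emph{record} of a walk is the list of inspected entries with their statuses.
\end{definition}

By induction, a forward walk gives each entry the earliest possible time, and a backward walk gives it the latest possible time. This shows the following.

\begin{observation}\label{greedy}
For some consecutive entries and $0\le t\le t'\le T$, the following are equivalent.
\begin{enumerate}
\item They have a schedule with times in $[t,t']$.
\item The forward walk through them with initial clock $t$ is not stuck and ends with clock at most $t'$.
\item The backward walk through them with initial clock $t'$ ends with clock at least $t$.
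\end{enumerate}
\end{observation}

\begin{definition}[Orderly Set]
A set of entries is \emph{orderly} if $a$ and $a'$ are compatible whenever both are in the set, $a$ is to the left of $a'$, and $b(a)\le e(a')$.
\end{definition}

So, in an orderly set, a wall is allowed to conflict with a wall on its right that ended before it was born. This is what lets the adversary reuse dimensions. Such conflicts are harmless for the following reason.

\begin{observation}\label{monotone}
If some entries of an orderly set are present at times that are non-decreasing from left to right, then they are pairwise compatible. In particular, this applies to entries inspected by a single walk.
\end{observation}

\subsection{Rooms}

We cut the layout into $M$ consecutive \emph{rooms}, so that all entries of a wall are in the same room. Each room is cut further into a \emph{front block}, followed by a possibly empty \emph{back block}. Let $p_0$ be the leftmost gap, $p_j$ the gap after room $j$, and $q_j$ the gap between the two blocks of room $j$. We also fix times
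\[
0=\tau_0\le\tau_1\le\dots\le\tau_M=T .
\]
Write $\Pi_j=\Pi(p_j,\tau_j)$. Then, $\Omega=\Pi_0\supseteq\Pi_1\supseteq\dots\supseteq\Pi_M$. The last set, which we call $H$, consists of the points at which all alive walls are open. In particular, $\omega^*\in H$.

The \emph{region} of room $j$ is $S_j=\Pi_{j-1}\setminus\Pi_j$. It splits into three parts. Using Observation~\ref{greedy}, we describe each part by a walk, which also assigns an alive wall to each point, called its \emph{keeper}.
\begin{itemize}
\item The \emph{front part} is $\Pi(p_{j-1},\tau_{j-1})\setminus\Pi(q_j,\tau_{j-1})$. Here, the forward walk from $p_0$ with initial clock $\tau_{j-1}$ gets stuck in the front block of room $j$. The keeper is the wall at which it is stuck.
\item The \emph{middle part} is $\Pi(q_j,\tau_{j-1})\setminus\Pi(q_j,\tau_j)$. Here, the backward walk from $q_j$ to $p_0$ with initial clock $T$, which we call \emph{the backward walk of room $j$}, ends with clock in $[\tau_{j-1},\tau_j)$. The keeper is the last alive wall that it hits. It exists, since the clock has changed and the first hit happens at time $T$.
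\item The \emph{back part} is $\Pi(q_j,\tau_j)\setminus\Pi(p_j,\tau_j)$. Here, the forward walk from $p_0$ with initial clock $\tau_j$ gets stuck in the back block of room $j$. The keeper is the wall at which it is stuck.
\end{itemize}

\begin{definition}[Leaf]
A \emph{leaf} of room $j$ is a class of points of one of its three parts whose walks have the same record.
\end{definition}

As the walks are deterministic, a leaf is exactly the set of points at which the entries of its record have the recorded statuses. These entries lie in
\[
E_j^-=\{\text{entries }c\text{ left of }q_j\mid e(c)\ge\tau_{j-1}\}
\]
for the front and middle parts, and in
\[
E_j^+=\{\text{entries }c\text{ left of }p_j\mid e(c)\ge\tau_j\}
\]
for the back part. We also set $E_0^+=\emptyset$.

When discussing room $j$, the \emph{last entry} of a wall means its rightmost entry to the left of $q_j$.

\begin{definition}[Tail]
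Fix a room $j$ and an alive wall $c$ with an entry to the left of $q_j$. The \emph{tail} of a point at $c$ is the record of its backward walk that starts just left of the last entry of $c$, with initial clock $b(c)-1$, and goes to $p_0$.
\end{definition}

The clock of a backward walk never increases. Hence, if the backward walk of room $j$ hits an alive wall $c$, then it does so at the last entry of $c$, and the rest of its record is the tail at $c$. In this case, the tail determines the final clock.

\subsection{States and Cells}

\begin{definition}[State]\label{state}
A \emph{state} is a layout with rooms and times as above, together with the following data. The walls are partitioned into \emph{generations}. Each generation has a \emph{pool}, which is a set of at most $r$ dimensions with one direction for each, and its walls use only dimensions of the pool, with these directions. Moreover, for each room $j$ and each alive wall $c$ in its front block, there is a set $A_{j,c}\subseteq\Omega$, called a \emph{box}. We require the following.
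\begin{enumerate}[label=(S\arabic*)]
\item There are $M$ \emph{current} generations $G_1,\dots,G_M$, whose pools have pairwise disjoint sets of dimensions. Every alive wall belongs to some $G_j$, and then it lies in one of the rooms $j,\dots,M$.
\item Front blocks are nonempty. If $c$ is in a front block, then all entries of this block after the last entry of $c$ were born later than $c$.
\item For every $j\in[M]$, the sets $E_j^-$ and $E_j^+$ are orderly. The walls in $E_j^-$ belong to at most $2M-j+2$ generations, and those in $E_j^+$ to at most $2M-j$.
\item The boxes are pairwise disjoint. The box $A_{j,c}$ is contained in $\Cl(c)$ and in the middle part of room $j$. Whether a point of $\Cl(c)$ belongs to it depends only on its tail at $c$.
\end{enumerate}
\end{definition}

If an alive wall $c$ is not in the front block of room $j$, we set $A_{j,c}=\emptyset$. By (S1), the alive walls are pairwise compatible. Property (S2) has the following consequence, because a hit at a wall born later than $c$ leaves the clock at $b(c)$ or above.

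\begin{observation}\label{front}
If $c$ is in the front block of room $j$, then the backward walk of room $j$ reaches the last entry of $c$ with clock at least $b(c)$. So, if $c$ is alive, the walk inspects it, and hits it whenever it is closed.
\end{observation}

\begin{definition}[Cell]
For a room $j$ and an alive wall $c$, the \emph{cell} $X_{j,c}$ consists of the box $A_{j,c}$ and of all points of $S_j$ that have keeper $c$ and lie in no box.
\end{definition}

The cells and $H$ partition $\Omega$. Notice that $X_{j,c}$ is empty unless $c$ lies in one of the rooms $1,\dots,j$.

\begin{lemma}\label{leaves}
In a state, $H$ and all leaves are tileable. Every box and every cell of room $j$ is a union of leaves of room $j$.
\end{lemma}
\begin{proof}
The set $H$ is tileable by Lemma~\ref{compatible}. For the leaves, we use the same lemma together with (S3) and Observation~\ref{monotone}. Let $c$ be an alive wall in the front block of room $j$. By Observation~\ref{front}, a leaf of the middle part determines whether $c$ is closed and, if so, the tail at $c$. Thus, by (S4), the boxes are unions of leaves. Since a leaf also determines the keeper, so are the cells.
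\end{proof}

\begin{definition}[Good State]
A state is \emph{good} for a partial assignment $\alpha$ if $H$ has weight zero and every cell is $\alpha$-tileable.
\end{definition}

The tilings of the cells of a good state are arbitrary. They do not have to respect the leaves.

\section{Moving the Sink}\label{moving}

The goal of this section is to prove the following lemma.

\begin{lemma}[Moving the Sink]\label{step}
Let $\alpha$ be a partial assignment of size at most $w$ that has a good state, and let $v\in\cube$. Then, $\alpha$ has a good state in which $\omega^v\notin H$.
\end{lemma}

Fix a good state for $\alpha$, at time $T$. We will merge two adjacent rooms, replace two generations by one, and append a room with a wall that is closed at $\omega^v$.

\subsection{The Construction}

\paragraph{Choosing the rooms.}
Given $k\in[M-1]$, call an alive wall \emph{doomed} if it lies in room $k$ or $k+1$, or belongs to $G_k$ or $G_{k+1}$. The other alive walls \emph{survive}. Call the cell $X_{j,c}$ \emph{released} if $j\in\{k,k+1\}$ or $c$ is doomed. Each cell is released for at most $6$ values of $k$. Therefore, we can fix $k$ such that the released cells have total weight at most
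\[
\frac{6w}{M-1}\le\frac n{10}.
\]
By (S1), the rooms before room $k$ contain no doomed wall and have no nonempty released cell.

Let $Y_{k+1}=S_k\cup S_{k+1}$, and let $U_{k+1}$ be the set of dimensions of the walls in $E_k^-\cup E_{k+1}^+$. For $k+1<j\le M$, let $Y_j$ be the union of the released cells of room $j$, and let $U_j$ be the set of dimensions of the walls in $E_j^-\cup E_j^+$. By (S3), each $U_j$ has at most $4Mr$ elements.

Each $Y_j$ is a union of cells, and so it is $\alpha$-tileable. Moreover, membership in $Y_j$ depends only on the values $\omega(i,\beta)$ with $i\in U_j$. For $j>k+1$, this holds because $Y_j$ is a union of leaves. For $j=k+1$, it holds because $Y_{k+1}=\Pi_{k-1}\setminus\Pi_{k+1}$, and these two sets depend only on the walls in $E_{k-1}^+\subseteq E_k^-$ and in $E_{k+1}^+$.

\paragraph{Choosing the walls.}
Let $P$ be the set of dimensions in the current pools. Let $L$ be the set of dimensions $i$ such that $\alpha$ assigns some $x_{u,i}$ with $\omega^u$ in a released cell. Then, $|P|\le Mr$ and $|L|\le n/10$.

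\begin{lemma}\label{pool}
There are a set $D\subseteq[n]\setminus(P\cup L)$ with $|D|\le r$ and directions $\sigma\in\{0,1\}^D$ such that, for every $j\ge k+1$ and every known vertex $u$ with $\omega^u\in Y_j$, some $i\in D\setminus U_j$ has $u_i\ne\sigma_i$.
\end{lemma}
\begin{proof}
There are at most $n/10$ such vertices $u$, and we cover them greedily. Suppose that fewer than $r$ dimensions have been chosen. By \eqref{budget}, each vertex $u$ that is not yet covered has at least
\[
n-\frac n{10}-(5M+1)r\ge\frac n2
\]
dimensions outside $P\cup L\cup U_j$ that have not been chosen. Each of them covers $u$ with one of its two directions. As there are only $2n$ pairs of a dimension and a direction, some available pair covers at least a quarter of the remaining vertices. Since $(n/10)(3/4)^r<1$, we finish within $r$ steps.
\end{proof}

For $k+1\le j\le M$, let $g_j$ be a new wall with dimensions $D\setminus U_j$ and directions given by $\sigma$. These walls form a new generation $G$, with pool $(D,\sigma)$. Further, choose a dimension $i_0\notin P\cup D$, and let $y$ be a new wall with the single dimension $i_0$ and direction $1-v_{i_0}$. It is closed at $\omega^v$, and it forms a generation $G^*$ of its own.

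Lemmas~\ref{comb} and~\ref{pool} immediately give the following.

\begin{corollary}\label{saved}
For $k+1\le j\le M$, the set $Y_j\cap\Cl(g_j)$ is $\alpha$-tileable, and it contains every point $\omega^u\in Y_j$ for which $u$ is known.
\end{corollary}

\paragraph{The new state.}
The new state is at time $T+1$, and it is obtained as follows.
\begin{enumerate}
\item The doomed walls get end time $T$. The new walls are alive and have birth time $T+1$.
\item Rooms $k$ and $k+1$ are replaced by a single \emph{merged room}, with time $\tau_{k+1}$. Its front block is the single entry $g_{k+1}$. Its back block consists of all old entries of the two rooms, in their order, followed by a second entry of $g_{k+1}$.
\item In each room $j$ with $k+1<j\le M$, an entry of $g_j$ is inserted immediately after \emph{every} old entry, in the same block.
\item A last room is appended, with time $T+1$, front block $y$ and empty back block.
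\item The current generations become $G_1,\dots,G_{k-1},G,G_{k+2},\dots,G_M,G^*$.
\item Boxes of surviving walls are kept, and boxes of doomed walls are dropped. The box of $y$ is empty. The box of $g_{k+1}$ is the intersection of $\Cl(g_{k+1})$ with the middle part of the merged room. For $j>k+1$, the box of $g_j$ is the intersection of $Y_j\cap\Cl(g_j)$ with the \emph{old} middle part of room $j$.
\end{enumerate}
There are again $M$ rooms. In the proofs below, we keep the old numbers, calling the merged room $k+1$ and the last room $M+1$. So, the true number of each room after room $k-1$ is smaller by one. We mark sets of the new state with a prime where needed.

\begin{observation}\label{past}
At every time up to $T$, the same entries are present in the old and in the new layout. Hence, a backward walk whose clock is at most $T$ continues in the same way in both layouts. A forward walk that got stuck in the old layout is unchanged until it hits the same entry in the new one.
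\end{observation}

\subsection{The New Layout}

\begin{lemma}\label{invariants}
The new state satisfies (S1), (S2) and (S3).
\end{lemma}
\begin{proof}
The two new pools avoid $P$ and each other, and no wall of $G_k$ or $G_{k+1}$ is still alive. The number of a generation $G_j$ with $j>k+1$ drops by one, as do the numbers of the rooms that contain its alive walls. The generations $G$ and $G^*$ get the true numbers of the merged room and of the last room. This gives (S1). Property (S2) holds because the new walls were born later than all old ones.

For (S3), nothing changes in the rooms before room $k$. In the last room, $E^-$ consists of the new walls and the walls that were alive at time $T$. They belong to at most $M+2$ generations with disjoint pools, so they are pairwise compatible. Its subset $E^+$ consists of the alive walls, which belong to at most $M$ generations. These are the required bounds for the true number $M$.

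Now, consider the rooms $k+1,\dots,M$. In the merged room, the old entries of $E^-$ and $E^+$ form the old sets $E_{k-1}^+$ and $E_{k+1}^+$, respectively. For $j>k+1$, the old entries of $E_j^\pm$ are the same as before. In each case, the only additional generation is $G$. Since the merged room has true number $k$ and room $j$ has true number $j-1$, each bound in (S3) is larger by one than the bound for the corresponding old set.

It remains to show that these sets are orderly. Let $a$ and $a'$ be entries in one of them, with $a$ to the left of $a'$ and $b(a)\le e(a')$.
\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item Both entries are old. End times have not increased, so they are compatible by (S3) for the old state.
\item The entry $a$ is new. Then, $e(a')\ge T+1$, so both are alive, and they are compatible by (S1).
\item The entry $a$ is old and $a'$ is an entry of $g_m$. We claim that the dimensions of $a$ lie in $U_m$, which $g_m$ avoids. If the set belongs to room $m$, this follows from the definition of $U_m$. Otherwise, it belongs to a room $j>m$. Then, $a$ is to the left of $p_m$ and $e(a)\ge\tau_{j-1}\ge\tau_m$, so $a$ was in $E_m^+$.\qedhere
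\end{enumerate}
\end{proof}

\begin{lemma}\label{boxes}
The new state satisfies (S4). The cells of the rooms before room $k$ are unchanged.
\end{lemma}
\begin{proof}
To the left of $p_{k-1}$, no entry was added and no wall was doomed. The walks of the rooms before room $k$ thus have the same records as before, and their parts, boxes and cells are unchanged. Regions of different rooms are disjoint, so we can check (S4) for each of the other rooms separately.

The last room has only an empty box. In the merged room, the backward walk of a point of $\Cl(g_{k+1})$ starts by hitting $g_{k+1}$. Its tail there determines the final clock, and so it determines membership in the only box of the room.

Let $k+1<j\le M$. Suppose that $c$ is a surviving wall of the front block. By Observation~\ref{past}, tails at $c$ are unchanged. By Observation~\ref{front}, both the old and the new backward walk of a point of $A_{j,c}$ hit $c$, so they end with the same clock. Hence, $A_{j,c}$ lies in the new middle part.

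The last entry of the new front block is $g_j$. So, the tail of a point at $g_j$ is the record of its old backward walk. The box of $g_j$ is the intersection of $\Cl(g_j)$ with a union of old leaves of the middle part. Therefore, within $\Cl(g_j)$, membership in it depends only on this tail, and it lies in the new middle part. Finally, it is contained in released cells, while the boxes of surviving walls are contained in cells that are not released. So, the boxes are disjoint.
\end{proof}

We have thus constructed a state, and Lemma~\ref{leaves} applies to it.

\subsection{Keeping the Answers}

The tilings of the old cells are arbitrary, so we cannot cut through them. We now show that every set that we need to keep lies in a single new cell, and that the rest of that cell can be tiled separately.

\begin{lemma}\label{merged}
The cell of $g_{k+1}$ in the merged room is equal to $Y_{k+1}\cap\Cl(g_{k+1})$.
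\end{lemma}
\begin{proof}
Write $g=g_{k+1}$. It is the only alive wall in the merged room, so it is the keeper of all points in the front and back parts. In the middle part, the points where $g$ is closed form its box, and the other points have a different keeper. Hence, the cell of $g$ is $(\Pi'_{k-1}\setminus\Pi'_{k+1})\cap\Cl(g)$.

We have $\Pi'_{k-1}=\Pi_{k-1}$. The last entry to the left of $p_{k+1}$ is $g$. So, if $g$ is closed, a schedule for $\Pi'_{k+1}$ can only use times up to $T$. By Observation~\ref{past}, the sets $\Pi'_{k+1}$ and $\Pi_{k+1}$ then coincide within $\Cl(g)$. The claim follows from $Y_{k+1}=\Pi_{k-1}\setminus\Pi_{k+1}$.
\end{proof}

\begin{lemma}\label{later}
Let $k+1<j\le M$ and $g=g_j$.
\begin{enumerate}[label=(\roman*)]
\item The cell $X'_{j,g}$ contains $Y_j\cap\Cl(g)$, and the difference is tileable.
\item For every surviving wall $c$, the cell $X'_{j,c}$ contains $X_{j,c}$, and the difference is tileable.
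\end{enumerate}
\end{lemma}
\begin{proof}
We treat the front and back parts first, and then the middle part.

\smallskip\noindent\textbf{The front and back parts.}
These parts contain no points of boxes, so their cells are given by the keepers. Let $\Lambda$ be an old leaf of one of them, with keeper $c$. By Observation~\ref{past}, the new forward walk of a point of $\Lambda$ is unchanged until it hits $c$. If $c$ survives, the walk is stuck there, so $\Lambda$ is also a new leaf with keeper $c$. If $c$ is doomed, the clock is set to $T+1$. The next entry is $g$, in the same block, and the walk is stuck there exactly when $g$ is closed. So, $\Lambda\cap\Cl(g)$ is a new leaf with keeper $g$, unless it is empty.

Hence, what the sets $X_{j,c}$ and $Y_j\cap\Cl(g)$ contain of the old front and back parts is a union of new leaves, lying in the required new cell. The rest of that cell within the new front and back parts is also a union of new leaves, and so it is tileable.

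\smallskip\noindent\textbf{The middle part, claim (i).}
The points of $Y_j\cap\Cl(g)$ in the old middle part form the box of $g$. Both this box and $X'_{j,g}$ are unions of new leaves. This finishes the proof of (i).

\smallskip\noindent\textbf{The middle part, claim (ii).}
We can assume that $c$ has an entry to the left of $q_j$, as otherwise neither of its two cells meets the corresponding middle part.

Let $R$ be the set of points whose old backward walk of room $j$ reaches the last entry of $c$ with clock at least $b(c)$. Let $Z$ be the set of points of $\Cl(c)$ whose tail at $c$ ends with clock in $[\tau_{j-1},\tau_j)$ and hits no wall that is alive in the old state. Define $R'$ and $Z'$ in the same way for the new state. The points of the old and new middle parts with keeper $c$ form the sets
\[
K=Z\cap R\qquad\text{and}\qquad K'=Z'\cap R'.
\]
Tails at $c$ are unchanged and hit only old walls, so $Z\subseteq Z'$. To compare $R$ and $R'$, consider the forward walk in the new layout that starts just right of the last entry of $c$, with initial clock $b(c)$, and goes to $q_j$. Let $f(\omega)$ be its final clock, or $\infty$ if it gets stuck. By Observations~\ref{greedy} and~\ref{past},
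\begin{equation}\label{reach}
R=\{\omega\mid f(\omega)\le T\}\qquad\text{and}\qquad R'=\{\omega\mid f(\omega)\le T+1\}.
\end{equation}
In particular, $K\subseteq K'$.

Let $\mathcal A$ and $\mathcal A'$ be the unions of the old and of the new boxes of room $j$. Within the respective middle parts, the old and the new cell of $c$ are
\[
A_{j,c}\cup(K\setminus\mathcal A)\qquad\text{and}\qquad A_{j,c}\cup(K'\setminus\mathcal A').
\]
The only new box is that of $g$. It lies in $Y_j$, so it is disjoint from $K\setminus\mathcal A\subseteq X_{j,c}$. Hence, the second set contains the first. Their difference is the disjoint union of the following three sets, and we show that each of them is tileable.
\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item The set $(K\cap\mathcal A)\setminus\mathcal A'$.

It consists of the points of $K$ that were in the box of a doomed wall and at which $g$ is open. So, it is a disjoint union of sets $\Lambda\cap\Op(g)$, where $\Lambda$ is an old leaf of room $j$. The entries in the record of $\Lambda$ are pairwise compatible, and $g$ avoids their dimensions, which lie in $U_j$. Thus, Lemma~\ref{compatible} applies.

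\item The set $\big((Z'\setminus Z)\cap R'\big)\setminus\mathcal A'$.

The set $(Z'\setminus Z)\cap R'$ consists of the points of the new middle part whose backward walk hits $c$ and whose tail at $c$ belongs to a certain family. So, it is a union of new leaves, and the same holds after removing $\mathcal A'$.

\item The set $\big(Z\cap(R'\setminus R)\big)\setminus\mathcal A'$.

If $c$ is in the front block of room $j$, then $R=\Omega$ by Observation~\ref{front}, and the set is empty. So, assume that $c$ is in an earlier room.

We first show that $R'\setminus R$ is disjoint from $\mathcal A'$. At a point of $\mathcal A'$, some alive wall $c'$ of the new front block is closed. If $c'=g$, the new backward walk hits $g$ and then repeats the old walk. Otherwise, both walks hit $c'$, by Observation~\ref{front}, and they coincide from there on. Either way, they reach $c$ with the same clock, so the point is not in $R'\setminus R$.

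By \eqref{reach}, it remains to tile $Z\cap\{\omega\mid f(\omega)=T+1\}$. Split this set according to the tail at $c$ and the record of the forward walk that defines $f$. Each class is specified by the statuses of the following entries: those inspected by the tail, at times in $[\tau_{j-1},b(c)-1]$; the last entry of $c$, which is present at time $b(c)$; and those inspected by the forward walk, at times at least $b(c)$. These times are non-decreasing from left to right, and all these entries lie in the new set $E_j^-$. By Observation~\ref{monotone} and Lemma~\ref{compatible}, the class is tileable.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
Call a set \emph{kept} if it is a nonempty old cell that is not released, or one of the sets $Y_j\cap\Cl(g_j)$ with $k+1\le j\le M$. Since the old state is good, Corollary~\ref{saved} shows that the kept sets are $\alpha$-tileable and that together they contain $\omega^u$ for every known vertex $u$.

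By Lemmas~\ref{boxes}, \ref{merged} and~\ref{later}, each kept set lies in a new cell of its own, and the rest of that cell is tileable. This rest has weight zero, so the whole cell is $\alpha$-tileable. All other new cells have weight zero and are tileable by Lemma~\ref{leaves}. The set $H'$ has weight zero as well. Hence, the new state is good for $\alpha$. Finally, the wall $y$ is alive and closed at $\omega^v$, so $\omega^v\notin H'$.
\end{proof}

\section{Lower Bound for \textsc{Sink-or-Clash}}\label{bound}

\begin{lemma}\label{adversary}
The partial assignments of size at most $w$ that have a good state form a $w$-adversary.
\end{lemma}
\begin{proof}
We first construct one state. Let $T=0$ and $\tau_j=0$ for all $j$. Let room $j$ have an empty back block and a front block with a single wall, which has the single dimension $j$, is born at time $0$ and forms the generation $G_j$. Let all boxes be empty. Properties (S1) to (S4) are immediate, and by Lemma~\ref{leaves} this state is good for the empty assignment. So, the family is nonempty.

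A state that is good for $\alpha$ is also good for its restrictions, which gives (A1).

For (A2), suppose that we have to assign $x_{v,i}$. By Lemma~\ref{step}, there is a good state for $\alpha$ in which $\omega^v$ lies in a cell. A tiling of this cell that agrees with $\alpha$ contains a tile $B(v,d)$, and we assign the value $v_i\oplus d_i$. No other cell contains a tile of $v$, and $H$ still has weight zero. So, the state is good for the extended assignment.

For (A3), tile each cell of a good state in agreement with $\alpha$, and tile $H$ arbitrarily. By Lemma~\ref{tilings}, this gives a USO that extends $\alpha$. Since $\omega^*\in H$, the tile of its sink $z$ is contained in $H$. Hence, $\omega^z\in H$, and so $z$ is not known.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{game} and~\ref{adversary}, every resolution proof of $\mathcal F_n^+$ has width at least
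\[
w=(1-o(1))\frac{n^2}{2700\log n}.\qedhere
\]
\end{proof}

Marques measures the efficiency of a resolution proof by the sum of its width and the logarithm of its size. Theorems~\ref{upper} and~\ref{main} determine the best value of this measure up to a logarithmic factor.

Moreover, the answer does not depend on which violations are accepted. A \emph{certificate} in the sense of \cite[Section 5]{Mar24} is a minimal set of vertices with outmap values that cannot be completed to a USO. The clause saying that the outmap does not take these values is satisfied by every USO, so it belongs to $\mathcal F_n^+$.

\begin{corollary}
Add to $\mathcal F_n$ the clauses that exclude the members of any family of certificates, possibly empty. Then, the minimum width of a resolution proof is $\Omega(n^2/\log n)$ and $O(n^2)$. The same bounds hold for the minimum sum of the width and the logarithm of the size.
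\end{corollary}

We finish with the consequence for reductions. The following notion asks for correctness only on USOs, and it does not limit the size of the search space.

\begin{definition}[Local Search Formulation]
A \emph{local search formulation} of sink-finding of \emph{depth} $h$ consists of a nonempty finite set $V$ and, for each $a\in V$, three decision trees of depth at most $h$ over the variables $x_{u,i}$. They compute a neighbor $N(a)\in V$, a potential $\Phi(a)\in\mathbb N$ and a vertex $o(a)\in\cube$. On every USO, $o(a)$ has to be the sink whenever $\Phi(N(a))\ge\Phi(a)$.
\end{definition}

\begin{corollary}
The minimum depth of a local search formulation of sink-finding in $n$-dimensional USOs is $\Omega(n^2/\log n)$ and $O(n^2)$.
\end{corollary}
\begin{proof}
Suppose that there is a formulation of depth $h$ with $4h+1\le w$, and let $\mathcal H$ be the adversary of Lemma~\ref{adversary}. Using (A2), we can evaluate any of the trees while staying in $\mathcal H$. We keep some $a\in V$ and some $\alpha\in\mathcal H$ of size at most $h$ that determines $\Phi(a)$. Then, we evaluate $N(a)$ and $\Phi(N(a))$. If the potential decreases, we replace $a$ by $N(a)$ and keep only the variables read by the last tree. This cannot go on forever. When the potential does not decrease, we evaluate $o(a)$ and one variable of that vertex. The resulting member of $\mathcal H$ has size at most $4h+1$, and the known vertex $o(a)$ is the sink of every USO that extends it. This contradicts (A3).

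For the upper bound, we use the standard translation of resolution into local search \cite{BKT14,GHJ24}. Let $V$ be the set of clauses of the proof in Theorem~\ref{upper}, numbered in order of derivation. A falsified clause has its number as potential. Its neighbor is a falsified premise, or the clause itself if it belongs to $\mathcal F_n$. A satisfied clause has potential $|V|+1$, and its neighbor is the empty clause. On a USO, the potential only fails to decrease at a falsified non-sink clause, which names the sink. All trees have depth $O(n^2)$.
\end{proof}

\section{Future Work}

A factor of $\log n$ remains between Theorems~\ref{upper} and~\ref{main}. In our proof, it comes from Lemma~\ref{pool}, where a logarithmic number of dimensions is used to cover the released vertices. We expect the true width to be $\Theta(n^2)$.

Our argument does not give a superpolynomial lower bound on the size of resolution proofs. The formula $\mathcal F_n$ has $2^{O(n)}$ clauses, and it would be interesting to know whether the size $2^{O(n^2)}$ can be reduced to $2^{O(n)}$ by using very wide clauses.

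Finally, the USOs of our adversary are not guaranteed to be acyclic or to come from linear complementarity problems. We do not know whether the lower bound still holds when all clauses that are true in one of these classes are allowed as axioms.

\end{document}
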